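# The Worst-Case Gain from Redundant Box–LMI Constraints in Lagrangian Dual Branch and Bound for Bilinear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrangian dual algorithm of Tuan, Apkarian and Nakashima for Bilinear Matrix Inequality (BMI) problems strengthens its bounds by multiplying a separate Linear Matrix Inequality (LMI) by the inequalities of the current rectangle. We determine how much can be gained by adding all other constraints implied by the rectangle and the LMI. Suppose that there are $n$ complicating variables and that the LMI is strictly feasible and of order $k$, and put $\rho=\sqrt{n\min\{n,\log_2(2+k/n)\}}$. The least number of rectangles needed to certify a lower bound then drops by a factor of at most $(C\rho)^n$, whatever the tolerance and the BMI. For all $k\ge4\sqrt n+2$ we give examples in which it drops by at least $(\rho/C)^n$. Here $C$ is an absolute constant. When the LMI describes a box with $k=2n+2$, every fixed family of redundant BMIs of polynomial order in the original variables still leaves a worst-case factor $n^{(1/2-o(1))n}$. The upper bound rests on a trace inequality which we derive from the recent Matrix Spencer theorem.

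## 1 Introduction

We consider the BMI problem

$$f^*:=\inf\ \langle c,x\rangle+\langle d,y\rangle\ :\quad x\in X:=[p^0,q^0]\subset R^n,\tag{1}$$

$$G(y):=G_0+\sum_{j=1}^m y_jG_j\le0,\tag{2}$$

$$L(x,y):=L_0+\sum_i x_iL_{i0}+\sum_j y_jL_{0j}+\sum_{i,j}x_iy_jL_{ij}\le0,\tag{3}$$

with symmetric matrix coefficients. The order of $G$ is denoted by $k$ and the solution set of (2) by $Y$.

Tuan, Apkarian and Nakashima [17] solve (1)-(3) by a branch and bound (BB) algorithm which subdivides only the box $X$ of complicating variables. The lower bound on a rectangle $M=[p,q]$ is a Lagrangian dual. Before dualizing, they append the redundant BMIs

$$(x_i-p_i)G(y)\le0,\qquad(q_i-x_i)G(y)\le0,\qquad i=1,\dots,n,\tag{4}$$

which are matrix versions of the products of Sherali and Alameddine [13]. This augmentation can reduce the number of rectangles by an unbounded factor (see Section 2). However, $x\in M$ and (2) imply many constraints besides (4). How many more rectangles could these save?

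The convergence of Lagrangian BB methods is studied in [2, 17], and the convergence order of bounding schemes in [6]. Closer to our question are results which compare product constraints with a convex hull on a single box. In the following three, the loss can be read as a dilation of the box.

- The matrix cube theorem of Ben-Tal and Nemirovski [3] gives a factor $O(\sqrt k)$ when $Y$ consists of all positive semidefinite matrices of unit trace.
- Kulmburg, Schäfer and Althoff [9] obtain $O(\sqrt{pn})$ for a bilinear form when $Y$ is a central section of an $\ell_p$ ball with $p<\infty$.
- For a general convex body $Y$, Bluhm, Jenčová and Nechita [4] obtain $\min\{n,m+1\}$ by means of tensor norms.

Also, Boland et al. [5] show that the worst ratio between the McCormick gap and the convex hull gap of a bilinear function on a box is of order $\sqrt n$. We know of no earlier sharp factor for a general LMI of given order, and of no corresponding comparison of BB partitions.

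In this paper we compare the bound of [17] with an ideal bound, which dominates every augmentation by constraints valid on $M\times Y$. The comparison is governed by

$$\rho(n,k):=\sqrt{n\,\min\{n,\ \log(2+k/n)\}}.\tag{5}$$

If (2) is strictly feasible, we show that a fixed graded grid with $O(\rho)$ intervals on each edge of $M$ raises the bound of [17], on every cell, to at least the ideal bound of $M$. Conversely, for $k\ge4\sqrt n+2$ there are problems which the ideal bound solves without branching, while the bound of [17] needs $(\rho/C)^n$ rectangles under every branching rule. In this range the worst-case gain is therefore $\Theta(\rho)^n$, and the worst-case dilation factor is $\Theta(\rho)$. Constraints derived from the BMI (3) itself are outside this comparison.

Section 2 introduces the two bounds. Section 3 proves a trace inequality, and Section 4 uses it to construct the grid. Section 5 gives the matching examples and treats fixed families of redundant BMIs.

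For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite, and $\|A\|$ is the spectral norm. We write $\log$ for the logarithm to base 2 and $C$ for a positive absolute constant which may change between statements. Rectangles are axis-parallel and have nonempty interior. Random variables take finitely many values, and $\mathbb E$ denotes expectation.

## 2 The augmented dual and the ideal dual

Throughout we assume

$$(\mathbf S)\qquad G(y)<0\ \text{ for some } y.$$

The set $Y$ may be unbounded. For $Z\ge0$ put

$$\Lambda_Z(x,y)=\langle c,x\rangle+\langle d,y\rangle+\mathrm{Tr}(ZL(x,y)),$$

and let $G_M(x,y)$ be the block diagonal matrix formed by (2) and (4). The bound of [17] is

$$\psi(M)=\sup_{Z\ge0,\,U\ge0}\ \inf_{x\in M,\,y\in D}\{\Lambda_Z(x,y)+\mathrm{Tr}(UG_M(x,y))\}.\tag{6}$$

Here $D$ is $R^m$ or a translate of $R^m_+$ containing $Y$. In [17], $D=R^m_+$. If (2) does not imply $y\ge0$, we include these inequalities in (2), and hence in $k$ and in $(\mathbf S)$. This does not change (6).

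The *ideal bound* is

$$\varphi(M)=\sup_{Z\ge0}\ \inf_{x\in M,\,y\in Y}\Lambda_Z(x,y).\tag{7}$$

Suppose that further constraints valid on $M\times Y$, bilinear or not, are dualized in (6). The new terms are nonpositive on $M\times Y$, so the resulting bound lies between $\psi(M)$ and $\varphi(M)$. If all such scalar bilinear constraints are available, it equals $\varphi(M)$, because $\Lambda_Z\ge\inf_{M\times Y}\Lambda_Z$ is one of them.

For a bound $\beta$ and $t\in R$, let $N_\beta(t)$ be the least number of rectangles $M\subset X$ with $\beta(M)\ge t$ that cover $X$. It is $\infty$ if there is no finite cover. A BB algorithm which uses $\beta$ and stops with tolerance $\varepsilon$ has deleted at least $N_\beta(f^*-\varepsilon)$ rectangles.

We compare the bounds in the space of points $z=(x,y,w_1,\dots,w_n)$, where $w_i\in R^m$ stands for $x_iy$. If $F(x,y)$ is affine in each argument, $F[z]$ denotes the affine function obtained by this substitution. Define

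$$R(M)=\{z:\ x\in M,\ G_M[z]\le0\},$$

$$H(M)=\overline{\mathrm{conv}}\,\{(x,y,x_1y,\dots,x_ny):\ x\in M,\ y\in Y\}.$$

Put $u_i=w_i-x_iy$ and $G'(u)=G(u)-G_0$. Then $z\in R(M)$ if and only if $x\in M$, $y\in Y$ and

$$(q_i-x_i)G(y)\le G'(u_i)\le-(x_i-p_i)G(y),\qquad i=1,\dots,n.\tag{8}$$

Since $G(y)\le0$, this implies

$$y\pm\frac{u_i}{q_i-p_i}\in Y.\tag{9}$$

**Lemma 1** *(a) If $R(M')\subset H(M)$, then $\psi(M')\ge\varphi(M)$.*

*(b) If $z\in R(M)$ and $L[z]\le0$, then $\psi(M)\le\langle c,x\rangle+\langle d,y\rangle$. This remains true when a further BMI $F\le0$ is dualized in (6), provided that $F[z]\le0$.*

**Proof:** (a) Fix $Z\ge0$ such that $t=\inf_{M\times Y}\Lambda_Z$ is finite. Then $\Lambda_Z[z]\ge t$ on $H(M)$, and hence on $R(M')$. By $(\mathbf S)$, we have $G_{M'}[z]<0$ for some $z$ with $x$ interior to $M'$. Convex duality gives $U\ge0$ such that $\Lambda_Z[z]+\mathrm{Tr}(UG_{M'}[z])\ge t$ for all $z$ with $x\in M'$. Taking $w_i=x_iy$ yields $\psi(M')\ge t$.

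(b) Fix the multipliers, let $a(x,y)$ be the Lagrangian, and suppose that its infimum $t$ on $M\times D$ is finite. The hypotheses give $a[z]\le\langle c,x\rangle+\langle d,y\rangle$, so it suffices to show that $a[z]\ge t$.

If $D=R^m$, then $a$ does not depend on $y$ and this is clear. If $D=y^0+R^m_+$, write

$$a=a_0(x)+\sum_j(y_j-y^0_j)a_j(x).$$

On $M$ we have $a_0\ge t$ and $a_j\ge0$. Thus each $a_j$ with $j\geq1$ is a nonnegative combination of $1$, $x_i-p_i$ and $q_i-x_i$. By $(\mathbf S)$ and duality, $y_j-y_j^0=\alpha_j-\mathrm{Tr}(U_jG(y))$ with $\alpha_j\ge0$ and $U_j\ge0$. Hence the linearization of each product $(y_j-y_j^0)a_j(x)$ is nonnegative on $R(M)$. □

**Remark.** Without (4), no comparison independent of $\varepsilon$ is possible. Minimize $\tau\in[-n,n]$ subject to $\sum_i x_i(1-v_i)\le\tau$, with $x,v\in[0,1]^n$ and $y=(v,\tau)$. Here $\psi(X)=f^*=0$.

Now omit (4) and take $D=\{v\ge0,\ \tau\ge-n\}$. The infimum in (6) is finite only if the multiplier of $v_i\le1$ is at least $Zq_i$. Evaluation at $x=p$, $v=0$, $\tau=-\sum_i(q_i-p_i)$ shows that the bound is at most $-\sum_i(q_i-p_i)$. By comparison of volumes, at least $(n/\varepsilon)^n$ rectangles are needed.

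## 3 A trace inequality

We use the following result.

**Matrix Spencer theorem** ([14, Theorem 1]; see also the earlier papers [1, 8]). *There is an absolute constant $C_0\ge1$ such that any symmetric $k\times k$ matrices $A_1,\dots,A_r$ with $\|A_i\|\le1$ admit signs $s_i=\pm1$ with $\|\sum_i s_iA_i\|\le C_0\sqrt{r\log(2+k/r)}$.*

Together with the trivial bound $r$, this gives signs for which the norm is at most $\Delta_r:=C_0\rho(r,k)$. We need this only for $r\le n$. If $G$ is diagonal, Spencer's theorem [15] suffices. If $k\ge n^2$, random signs suffice, by (16) below. The recent theorem is needed only in the remaining cases.

The function $\rho(r,k)$ is at least 1 and increases with $r$. For $r\le n$ we have

$$\log(2+k/r)\le(1+\log(n/r))\log(2+k/n)\le2\sqrt{n/r}\,\log(2+k/n),$$

and therefore

$$\rho(r,k)\le\sqrt2\,(r/n)^{1/4}\rho(n,k),\qquad\sum_{r=1}^n\frac{\rho(r,k)}r\le6\rho(n,k).\tag{10}$$

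Set $\sigma(n,k)=6\pi eC_0\,\rho(n,k)$.

**Lemma 2** *Let $A_1,\dots,A_n$ be symmetric $k\times k$ matrices with $\|A_i\|\le1$, and let*

$$K=\Big\{\theta\in[-1,1]^n:\ \Big\|\sum_i\theta_iA_i\Big\|\le1\Big\}.$$

*Then every real $n\times n$ matrix $B$ satisfies*

$$\mathrm{Tr}(B)\le\sigma(n,k)\max_{\theta\in K}\|B\theta\|_1.\tag{11}$$

The proof passes from signs to volumes, then to minors, and finally to eigenvalues. Its first step is the rounding argument of Lovász, Spencer and Vesztergombi [10]. The use of volumes to estimate operators is familiar in Banach space theory, see [11].

**Proof:** Since $K$ contains the coordinate vectors, we may assume that the maximum in (11) equals 1. Fix $S\subset\{1,\dots,n\}$ with $|S|=r\geq1$, and put $K_S=K\cap R^S$.

Let $\theta\in2^{-l}\mathbb Z^S$ with $l\ge1$. Choose signs $s_i$ as above for those $A_i$ for which $2^l\theta_i$ is odd, and add $2^{-l}s_i$ to these coordinates. The new point lies in $2^{-l+1}\mathbb Z^S$, and $\sum_i\theta_iA_i$ has changed by at most $2^{-l}\Delta_r$ in norm. After $l$ such steps we reach $\mathbb Z^S$. The total change is at most 1 in each coordinate and at most $\Delta_r$ in matrix norm.

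Thus the closed set $\mathbb Z^S+\Delta_rK_S$ contains all dyadic points and equals $R^S$. Consequently

$$\mathrm{vol}(K_S)\ge\Delta_r^{-r}.\tag{12}$$

Next consider the zonotope $P=\{(B^{\mathsf T}\xi)_S:\ \xi\in[-1,1]^n\}\subset R^S$. Its volume is

$$\mathrm{vol}(P)=2^r\sum_{|T|=r}|\det B_{T,S}|,$$

where $B_{T,S}$ is the submatrix with rows $T$ and columns $S$ [12]. Our normalization implies that $K_S$ lies in the polar set $P^\circ$. If $P$ has positive volume, the Blaschke–Santaló inequality [12] gives

$$\mathrm{vol}(P)\,\mathrm{vol}(P^\circ)\le\omega_r^2\le(2\pi e/r)^r,$$

where $\omega_r$ is the volume of the Euclidean unit ball. With (12) we obtain

$$\sum_{|T|=r}|\det B_{T,S}|\le(\pi e\Delta_r/r)^r,\tag{13}$$

which also holds when $\mathrm{vol}(P)=0$.

Order the complex eigenvalues of $B$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. The product $\lambda_1\cdots\lambda_r$ is an eigenvalue of the compound matrix $(\det B_{T,S})_{|T|=|S|=r}$. Inequality (13) bounds every absolute column sum of that matrix, and hence its spectral radius. Therefore

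$$|\lambda_r|\le|\lambda_1\cdots\lambda_r|^{1/r}\le\pi e\Delta_r/r.$$

Summing over $r$ and using (10) proves (11). □

**Proposition 1** *Suppose that $y\pm v_i\in Y$ for $i=1,\dots,n$. Then there is a random pair $(\xi,\eta)\in[-1,1]^n\times Y$ such that*

$$\mathbb E\xi=0,\qquad\mathbb E\eta=y,\qquad\mathbb E[\xi_i(\eta-y)]=v_i/\sigma(n,k),\quad i=1,\dots,n.$$

**Proof:** Put $Q=-G(y)\ge0$. The hypothesis says that $-Q\le G'(v_i)\le Q$. Hence $G'(v_i)$ vanishes on the kernel of $Q$, and $G'(v_i)=Q^{1/2}A_iQ^{1/2}$ with $A_i$ symmetric and $\|A_i\|\le1$. Define $K$ as in Lemma 2.

The compact convex set $\mathrm{conv}\{\xi\theta^{\mathsf T}:\xi\in[-1,1]^n,\ \theta\in K\}$ has support function $B\mapsto\max_K\|B\theta\|_1$. By (11) it contains $I/\sigma(n,k)$. So there is a random pair $(\xi,\theta)\in[-1,1]^n\times K$ with $\mathbb E\,\xi\theta^{\mathsf T}=I/\sigma(n,k)$. Multiplying both vectors by the same independent uniform sign makes their means zero.

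Set $\eta=y+\sum_i\theta_iv_i$. The three identities follow, and

$$G(\eta)=Q^{1/2}\Big(-I+\sum_i\theta_iA_i\Big)Q^{1/2}\le0.\qquad\square$$

**Corollary 1** *Let $M'$ be obtained by shrinking $M$ about its center by the factor $1+2\sigma(n,k)$. Then $R(M')\subset H(M)$.*

**Proof:** Rescale so that $M=[-1,1]^n$ and $M'=[-\delta,\delta]^n$. For $z\in R(M')$, (9) allows us to apply Proposition 1 with $v_i=u_i/(2\delta)$. The pair $(x+2\delta\sigma(n,k)\xi,\ \eta)$ lies in $M\times Y$. Its mean is $(x,y)$ and its product moments are $x_iy+u_i=w_i$. □

## 4 A graded subdivision

Corollary 1 does not yet give a partition of $M$, because the dilation of a cell near the boundary leaves $M$. We therefore refine the cells towards the boundary, and treat the coordinates lying there in small groups.

**Proposition 2** *There is a partition of $[0,1]$ into at most $C\rho(n,k)$ dyadic intervals, depending only on $n$ and $k$, with the following property. If every edge of a rectangle $M$ is divided according to it, then every resulting cell $M'$ satisfies $R(M')\subset H(M)$.*

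**Proof:** *The partition.* Let $J=\lceil\log n\rceil$. For $j=1,\dots,J$ put

$$I_j=[2^{-j-1},2^{-j}],\qquad n_j=\lceil2^{-j/2}n\rceil,\qquad\sigma_j=\sigma(n_j,k),\qquad a_j=2^{-j-3}.$$

Divide $I_j$ into equal pieces, their number being the least power of two that is at least $8\sigma_j$. Each piece has length at most $a_j/(2\sigma_j)$. Add the end interval $[0,2^{-J-1}]$, of length at most $1/(2n)$, and reflect the partition about $1/2$.

For $1\le j\le J$ we have $2^{-j/2}n\ge1$, so $n_j\le2^{1-j/2}n$. By (10), $\sigma_j\le2\cdot2^{-j/8}\sigma(n,k)$. The number of intervals is thus at most $2+32\sum_j\sigma_j\le C\rho(n,k)$.

*Gluing.* By rescaling and reflecting coordinates, assume that $M=[0,1]^n$ and $M'=[p,q]\subset[0,1/2]^n$. Let $z\in R(M')$. We may assume that $p<x<q$, since such points are dense in $R(M')$ and $H(M)$ is closed.

Say that a set $\Gamma$ of coordinates is *realized with weight $a\in(0,1]$* if there are a random pair $(\xi,\eta)\in[0,1]^\Gamma\times Y$ and numbers $t_i\in[0,1]$ such that

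$$\mathbb E\eta=y,\qquad a\,\mathbb E\xi_i+(1-a)t_i=x_i,\qquad a\,\mathbb E[\xi_i(\eta-y)]=u_i,\quad i\in\Gamma.\tag{14}$$

We claim that $z\in H(M)$ if $\{1,\dots,n\}$ can be partitioned into realized sets of total weight at most 1.

Select one of the sets with probability equal to its weight, sample its pair, and put $\xi_i=t_i$ for all coordinates outside it. With the remaining probability, take $\xi_i=t_i$ for all $i$ and $\eta=y$. The conditional mean of $\eta$ is $y$ under every selection. Hence only the set containing $i$ contributes to $\mathbb E[\xi_i(\eta-y)]$. By (14), we get $\mathbb E\xi=x$, $\mathbb E\eta=y$ and $\mathbb E[\xi_i\eta]=w_i$, which proves the claim.

*Single coordinates.* Every set $\{i\}$ is realized with weight $h_i=q_i-p_i$. Take

$$(\xi_i,\eta)=\begin{cases}\big(1,\ y+u_i/(x_i-p_i)\big)&\text{with probability }(x_i-p_i)/h_i,\\ \big(0,\ y-u_i/(q_i-x_i)\big)&\text{with probability }(q_i-x_i)/h_i,\end{cases}$$

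and $t_i=p_i/(1-h_i)$. Both values of $\eta$ lie in $Y$ by (8), and (14) is immediate. We use this for the coordinates whose edge is the end interval. Their total weight is at most $1/2$.

*Groups.* Split the coordinates with $[p_i,q_i]\subset I_j$ into at most $\lceil2^{j/2}\rceil$ groups, each of size at most $n_j$. For $i$ in such a group put $v_i=2\sigma_ju_i/a_j$. Since $2\sigma_j/a_j\le1/h_i$, (9) gives $y\pm v_i\in Y$.

Apply Proposition 1 to these vectors, completed by zeros to a list of length $n_j$, and call the resulting pair $(\xi',\eta)$. Set

$$\xi_i=\frac{1+\xi_i'}2,\qquad t_i=\frac{x_i-a_j/2}{1-a_j}.$$

Then $t_i\in[0,1]$, because $a_j/2\le x_i\le1/2$. Also $\mathbb E\xi_i=1/2$ and $\mathbb E[\xi_i(\eta-y)]=u_i/a_j$. So the group is realized with weight $a_j$.

The total weight used is at most

$$\frac12+\frac18\sum_{j\ge1}\big(2^{-j/2}+2^{-j}\big)<1,$$

and hence $z\in H(M)$. □

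**Theorem 1** *Under $(\mathbf S)$, every rectangle $M\subset X$ can be divided by midpoint bisections into at most $(C\rho(n,k))^n$ cells $M'$, each with $\psi(M')\ge\varphi(M)$. Consequently, for every $t$,*

$$N_\varphi(t)\le N_\psi(t)\le(C\rho(n,k))^n\,N_\varphi(t).$$

**Proof:** The first assertion follows from Proposition 2 and Lemma 1(a). Applying it to each member of a cover gives the upper bound. The lower bound follows from $\psi\le\varphi$. □

**Remarks.** For a fixed problem, no further constraints valid on $M\times Y$ can change the order of growth of the least number of rectangles as $\varepsilon\to0$. Nor can they produce a finite cover for $\varepsilon=0$ when $\psi$ has none.

The graded subdivision differs from the longest-edge rule of [17]. For that rule a weaker estimate is available. The single-coordinate construction alone gives $R(M')\subset H(M)$ whenever the edge lengths of $M'\subset M$, relative to those of $M$, sum to at most 1. So if $X$ is a cube and edges are halved in cyclic order, $\psi$ reaches $\varphi(M)$ within $n\lceil\log n\rceil$ levels below any node $M$.

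## 5 Worst-case examples

Let $V=-V$ be a bounded set described by a strictly feasible LMI. Let $B$ be a linear map into $R^n$ with $\max_{v\in V}\|Bv\|_1=1$. Our examples have the form

$$\min\ \tau\ :\quad x\in X=[-1,1]^n,\quad y=(v,\tau)\in Y=V\times[-3,3],\quad-\langle x,Bv\rangle-\tau\le0.\tag{15}$$

The order of the LMI for $Y$ is two more than that for $V$, and $(\mathbf S)$ holds. Clearly $f^*=-1$, and the multiplier $Z=1$ gives $\varphi(X)=-1$. Thus the ideal bound needs no branching. We count the rectangles needed for the generous tolerance $\varepsilon=1$.

**Lemma 3** *Suppose that $v^1,\dots,v^n\in V$ satisfy $(Bv^i)_i\ge\gamma/n$ with $\gamma>0$. Then $N_\psi(-2)\ge(\gamma/3)^n$.*

*More generally, for a rectangle $M$ with half-edges $\delta_i$, let $z_M$ be the point at which $x$ is the center of $M$, $y=(0,-3)$ and $u_i=(\delta_iv^i,0)$. The same estimate holds if on each $M$ a further BMI $F_M\le0$ with $F_M[z_M]\le0$ is dualized.*

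**Proof:** We have $y\pm u_i/\delta_i=(\pm v^i,-3)\in Y$, so $z_M\in R(M)$ by (8). Moreover

$$L[z_M]=3-\sum_i\delta_i(Bv^i)_i.$$

If the mean of the $\delta_i$ is at least $3/\gamma$, then $L[z_M]\le0$, and by Lemma 1(b) the bound on $M$ is at most $-3$. A rectangle whose bound is at least $-2$ therefore satisfies

$$\frac{\mathrm{vol}(M)}{\mathrm{vol}(X)}=\prod_i\delta_i\le(3/\gamma)^n.\qquad\square$$

To obtain the logarithm in (5) we use Kashin's theorem [7]. It provides an absolute constant $\kappa$ such that, for every $s$, the space $R^{4s}$ has a subspace $E$ of dimension $2s$ on which $\|g\|_2\le\kappa(4s)^{-1/2}\|g\|_1$.

**Theorem 2** *For all $n\ge1$ and $k\ge4\sqrt n+2$ there is a problem (15), with $m>n$ and an LMI of order at most $k$, such that*

$$N_\varphi(f^*)=1,\qquad N_\psi(f^*-1)\ge(\rho(n,k)/C)^n.$$

*If $k\ge8n+2$, the LMI can be taken diagonal.*

**Proof:** *Case 1: $k\ge8n+2$.* Put

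$$r'=\Big\lfloor\log\frac{k-2}{4n}\Big\rfloor\ge1,\qquad r=\min\{n,r'\},\qquad s=\lceil n/r\rceil.$$

Then $\log(2+k/n)\le r'+4\le5r'$, so $\rho(n,k)^2\le5nr$. Take $E\subset R^{4s}$ as above, and let

$$V=\Big\{(v_1,\dots,v_r)\in E^r:\ \sum_{a=1}^r|v_a(j)|\le1,\ \ j=1,\dots,4s\Big\}.$$

In coordinates on $E^r$, this set has dimension $2rs\ge2n$. It is described by $4s\,2^r\le k-2$ linear inequalities, all strict at the origin.

Choose $g^1,\dots,g^s$ successively, taking for $g^l$ a vertex of the polytope

$$\{g\in E:\ g\perp g^1,\dots,g^{l-1},\ \|g\|_\infty\le1\}.$$

This polytope has dimension greater than $s$, so at least $s$ coordinates of $g^l$ equal $\pm1$. Thus the $g^l$ are orthogonal and $\|g^l\|_2^2\ge s$.

Define $b_{al}(v)=\langle g^l,v_a\rangle/\|g^l\|_2^2$. For $v\in V$, the inequalities of Cauchy–Schwarz, Bessel and Kashin give

$$\sum_{a,l}|b_{al}(v)|\le\sum_a\|v_a\|_2\le\frac\kappa{\sqrt{4s}}\sum_a\|v_a\|_1\le2\kappa\sqrt s.$$

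On the other hand, the point with $g^l$ in position $a$ and zeros elsewhere lies in $V$, and $b_{al}$ equals 1 there.

Take any $n$ of these $rs\ge n$ functionals as the components of $B$, and scale $B$ so that $\max_V\|Bv\|_1=1$. Since $s\le2n/r$, Lemma 3 applies with

$$\gamma=\frac n{2\kappa\sqrt s}\ge\frac{\sqrt{nr}}{3\kappa}\ge\frac{\rho(n,k)}{7\kappa}.$$

*Case 2: $4\sqrt n+2\le k<8n+2$.* Here $\rho(n,k)\le2\sqrt n$. Let $s$ be a power of two with $\sqrt n\le s<2\sqrt n$. Let $V$ be the set of real $s\times s$ matrices of spectral norm at most 1, which is described by an LMI of order $2s\le k-2$.

The Kronecker products of $\log s$ factors from

$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\begin{bmatrix}0&1\\-1&0\end{bmatrix}$$

are $s^2\ge n$ orthogonal matrices, mutually orthogonal for the trace inner product. Let $v^1,\dots,v^n$ be distinct ones, and put $b_i(v)=\mathrm{Tr}(v^{\mathsf T}v^i)/s$.

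Then $b_i(v^i)=1$. On $V$ we have $\sum_ib_i(v)^2\le\mathrm{Tr}(v^{\mathsf T}v)/s\le1$, and so $\sum_i|b_i(v)|\le\sqrt n$. After scaling, Lemma 3 applies with $\gamma=\sqrt n\ge\rho(n,k)/2$. □

One might hope to recover this loss by a better list of redundant BMIs. A *template of order $\ell$* for $Y$ is a symmetric $\ell\times\ell$ matrix function $F(\xi,y)$, affine in each argument, with $F\le0$ on $[-1,1]^n\times Y$. On a rectangle with center $\bar x$ and half-edges $\delta_i$, it is applied by substituting $\xi_i=(x_i-\bar x_i)/\delta_i$.

The constraints (4) form a template of order $2nk$. A template may depend on $Y$ in any way, but it is chosen before the BMI (3). Let $\psi_F$ be the bound (6) with the template $F$ added.

**Theorem 3** *Let $V=[-1,1]^n$, so that $k=2n+2$. For every template $F$ of order $\ell$ there is a problem (15) with*

$$N_\varphi(f^*)=1,\qquad N_{\psi_F}(f^*-1)\ge\Big(\frac n{72\ln(8\ell)}\Big)^{n/2}.$$

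**Proof:** Fix $\tau=-3$. Let $P_0$ be the constant term of $-F(\xi,v,-3)$, and let $P_{ij}$ be the coefficient of $\xi_iv_j$. Average the inequality $F\le0$ over $(\xi,v)$ and $(-\xi,-v)$, and then replace $\xi$ by $-\xi$. This gives

$$-P_0\le\sum_{i,j}\xi_iv_jP_{ij}\le P_0,\qquad\xi,v\in[-1,1]^n.$$

Hence $P_{ij}=P_0^{1/2}A_{ij}P_0^{1/2}$, where the symmetric matrices $A_{ij}$ vanish on the kernel of $P_0$ and satisfy $\|\sum_{i,j}\xi_iv_jA_{ij}\|\le1$. Squaring and averaging over independent uniform signs $\xi_i,v_j$ yields $\sum_{i,j}A_{ij}^2\le I$.

Let $S=(s_{ij})$ be an $n\times n$ matrix of independent uniform signs. For symmetric $\ell\times\ell$ matrices whose squares sum to at most $I$, the matrix Rademacher inequality [16] states that

$$\Pr\Big\{\Big\|\sum_{i,j}s_{ij}A_{ij}\Big\|\ge t\Big\}\le2\ell e^{-t^2/2}.\tag{16}$$

For $t=\sqrt{2\ln(8\ell)}$ the right side is $1/4$.

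Put $\mu=\max_V\|Sv\|_1$. As in the random sign examples of [5], Hoeffding's inequality and a union bound over pairs of sign vectors give

$$\Pr\{\mu>2n^{3/2}\}\le4^ne^{-2n}<3/4.$$

Fix a matrix $S$ for which neither event occurs.

Let $B=S/\mu$, and let $v^i\in V$ be the $i$-th row of $S$ divided by $t$. Then $(Bv^i)_i=n/(\mu t)\ge\gamma/n$ with $\gamma=\sqrt n/(2t)$. On every rectangle $M$, the rescaled template $F_M$ satisfies

$$-F_M[z_M]=P_0^{1/2}\Big(I+\frac1t\sum_{i,j}s_{ij}A_{ij}\Big)P_0^{1/2}\ge0.$$

Lemma 3 now gives the result. □

**Remarks.** By Theorem 1, the problems in Theorem 3 are certified by $\psi$ alone with $(Cn)^{n/2}$ rectangles. Thus templates of order $2^{n^{o(1)}}$ leave the worst-case count at $n^{(1/2+o(1))n}$. Theorem 3 concerns BMIs in the original variables. It does not cover auxiliary variables, or cuts chosen with knowledge of (3).

In the examples of Theorem 2, the proof of Lemma 3 gives $\psi([-\delta,\delta]^n)<\varphi(X)$ whenever $3/\gamma\le\delta\le1$. By Lemma 1(a), the factor in Corollary 1 is therefore optimal up to a constant for $k\ge4\sqrt n+2$.

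The saving in Theorem 2 can be realized. The infimum in (7) may be restricted to the vertices of $M$. Under $(\mathbf S)$, giving each vertex its own multiplier for (2) expresses $\varphi(M)$ as a single LMI program with $2^n$ such multipliers. For $k$ polynomial in $n$, a program of size $2^{O(n)}$ then replaces at least $(n/C)^{n/2}$ evaluations of (6).

## 6 Concluding remarks

For a strictly feasible LMI, the products (4) already capture every consequence of the box and the LMI, up to a factor $(C\rho(n,k))^n$ in the least number of rectangles. This factor does not involve the tolerance, the conditioning or the order of the BMI. For $k\ge4\sqrt n+2$ it is optimal apart from the constant $C$. Up to a factor $2^{O(n)}$, it equals $n^{n/2}$ when $k$ is proportional to $n$, $(n\log n)^{n/2}$ when $k=n^2$, and $n^n$ when $k$ is exponential in $n$.

Within rectangular Lagrangian BB, redundant constraints can therefore improve the dependence of this number on $\varepsilon$ only if they use more than the box and the LMI, for instance the BMI (3) itself.
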